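# The cost of linear feedback laws for the sterile insect technique control system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many sterile males a linear feedback law must release to eliminate a mosquito population that starts at its persistence equilibrium. The model has a logistic aquatic phase and no Allee effect. Wild males die at least as fast as females, and sterile males die faster than wild males. Let $R>1$ be the basic offspring number. In a unit independent of the fecundity, every globally stabilising linear law releases at least $(R-1)\log R$ males. As $R\to\infty$ with the death and hatching rates fixed, the least total for such laws is $R(\log R+O(1))$. For the two families of linear laws introduced by Agbo bidi it is $R(\log R+\chi\log\log R+O(1))$, with $\chi>1$ explicit. For linear laws required only to eliminate this one initial population it is $(\frac14+o(1))R\log R$. An explicit nonlinear law is globally exponentially stabilising and releases $O(R)$ males, and no control achieves a smaller order.

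**Keywords:** Sterile Insect Technique, Linear feedback, Total release, Lower bounds, Global stabilisation, Mosquito population control.

## 1 Introduction

The Sterile Insect Technique (SIT) reduces a mosquito population by releasing males whose matings give no offspring. These males have to be reared, so a release strategy is judged by the number of insects it uses as well as by its convergence. We work with the model of [9], without the Allee effect. Stabilising feedback laws were obtained by backstepping in [2] and, for a reduced model, in [7]. Bliman [5] gave piecewise linear laws and showed that their total release is finite.

Linear laws are the simplest to apply. Laws proportional to the wild or total male density were proposed in [2]. Agbo bidi [1] then proved global exponential stability for two linear families that also use the aquatic density. That paper observes that linear laws are less flexible than nonlinear ones, and asks to which state variables the release should be proportional. Here we measure this loss of flexibility, and determine how much any other choice of variables or gains can save.

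The total release has been minimised by optimal control for a reduced model in [3]. For related models, its value under different strategies has been compared numerically in [4, 6, 8]. For instance, [8] reports that a mixed constant and proportional release saves 39% over the best proportional one. We know of no earlier lower bound valid for all linear laws.

We write the total release from the persistence equilibrium as $NRJ$, where $R$ is the basic offspring number and the unit $N$ does not depend on the fecundity. Under the mortality ordering (2.2) below, and as $R\to\infty$ with the death and hatching rates fixed, we obtain the following.

| Class of strategies | Infimum of $J$ | Theorem |
|---|---|---|
| Either linear family of [1] | $\log R+\left(1+\frac{\delta_F}{\nu_E+\delta_E}\right)\log\log R+O(1)$ | 3.3 |
| All globally stabilising linear laws | $\log R+O(1)$ | 3.1, 3.2 |
| Linear laws that eliminate the equilibrium population | $(\frac14+o(1))\log R$ | 3.4 |
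| All controls that eliminate it | between $4-o(1)$ and an explicit constant | 3.5 |

Thus, suitably tuned, the laws of [1] are optimal to first order among stabilising linear laws, though not to second order. Every linear law loses a factor of order at least $\log R$ against a nonlinear law that measures only the aquatic phase and the males.

Section 2 presents the model and two basic estimates. Section 3.1 proves the lower bound, also for monotone convex laws and for a class of linear laws with memory. Section 3.2 shows that it is sharp. Section 3.3 treats the laws of [1], Section 3.4 drops the requirement of global stabilisation, and Section 3.5 constructs the nonlinear law.

## 2 Sterile insect technique control system

Let $E$, $F$, $M$, $F_s$, $M_s$ be the densities of the aquatic phase, females mated with wild males, wild males, females mated with sterile males, and sterile males. With a release rate $u\ge0$, the state $x=(E,F,M,F_s,M_s)\in[0,\infty)^5$ satisfies

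$$
\begin{aligned}
\dot E&=\beta_EF(1-E/K)-(\nu_E+\delta_E)E,\\
\dot F&=\nu\nu_EE\,p-\delta_FF,\\
\dot M&=(1-\nu)\nu_EE-\delta_MM,\\
\dot F_s&=\nu\nu_EE\,(1-p)-\delta_FF_s,\\
\dot M_s&=u-\delta_sM_s,
\end{aligned}
\qquad p=\frac{M}{M+\gamma M_s}.
\tag{2.1}
$$

Here $\beta_E$ is the fecundity, $K$ the carrying capacity, $\nu_E$ the hatching rate, and the $\delta$'s are death rates, all positive. The proportion of females is $\nu\in(0,1)$, and $\gamma\in(0,1]$ is the competitiveness of sterile males. Set $a=\nu_E+\delta_E$ and $\hat\delta=\delta_s-\delta_M$. We assume throughout that

$$
\delta_F\le\delta_M<\delta_s,\qquad R:=\frac{\beta_E\nu\nu_E}{a\delta_F}>1. \tag{2.2}
$$

The parameter values used in [1] satisfy (2.2).

Solutions are locally absolutely continuous, and $p$ may take any value in $[0,1]$ where $M=M_s=0$. If $E(0)=F(0)=0$, then $E\equiv F\equiv0$. Otherwise $E,F,M>0$ for $t>0$.

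Let $M_K=(1-\nu)\nu_EK/\delta_M$. We use the variables

$$
y=\frac EK,\quad f=\frac{\beta_EF}{aK},\quad m=\frac M{M_K},\quad f_s=\frac{\beta_EF_s}{aK},\quad s=\frac{\gamma M_s}{RM_K},\quad U=\frac{\gamma u}{RM_K},
$$

and write $Y=y/(1-y)$ when $y<1$. With $h=Rp=m/(s+m/R)\in[0,R]$, system (2.1) becomes

$$
\begin{aligned}
\dot y&=a\big(f(1-y)-y\big),&\dot f&=\delta_F(hy-f),&\dot m&=\delta_M(y-m),\\
\dot f_s&=\delta_F\big((R-h)y-f_s\big),&\dot s&=U-\delta_ss.
\end{aligned}
\tag{2.3}
$$

The persistence equilibrium $x^*$, which is the initial state of all simulations in [1], is

$$y=m=y_*:=1-1/R,\qquad f=R-1,\qquad f_s=s=0.$$

**Unless stated otherwise, solutions start from $x^*$.** Integrals without limits are over $[0,\infty)$. The *cost* of a control is

$$
J:=\frac1{NR}\int u\,dt=\delta_F\int s\,dt,\qquad N:=\frac{\delta_sM_K}{\gamma\delta_F}.
$$

A control *eliminates* if the solution from $x^*$ tends to $0$. A feedback law is *stabilising* if every solution in $[0,\infty)^5$ is global and tends to $0$. A *linear law* is $u=k\cdot x$ with $k\in[0,\infty)^5$; the signs are forced by $u\geq0$.

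Unless stated otherwise, the positive constants $c,C$, the $O(1)$ terms and the meaning of "large $R$" depend only on $a,\delta_F,\delta_M,\delta_s$.

On $\{y\le1\}$, the $(y,f)$ equations are cooperative for given $h(\cdot)$, and the $(y,f,m)$ equations are cooperative for given $s(\cdot)>0$. We use two standard facts about cooperative systems [10, Chapter 3]. A subsolution that starts below a supersolution stays below it. In the autonomous case, a bounded solution whose initial derivative is componentwise nonpositive is nonincreasing and converges to an equilibrium.

**Proposition 2.1.** *Let $u\geq0$ be locally integrable and let $\zeta(t)=\min_{[0,t]}f$. Then*

$$
\frac{\zeta}{1+\zeta}\le y,m\le y_*,\qquad \zeta(t)\ge(R-1)e^{-\delta_Ft},\qquad f+f_s\le R-1. \tag{2.4}
$$

*In particular, if $R>2$, then $y,m\ge\frac12$ on $[0,t_R]$, where $t_R:=\delta_F^{-1}\log(R-1)$. If $u$ eliminates, or if $\int y<\infty$, then*

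$$
\delta_F\int m\ge\delta_F\int y\ge\log R,\qquad \delta_F\int f\ge R-1,\qquad \delta_F\int f_s\ge R\log R. \tag{2.5}
$$

*Proof.* Since $h\le R$, comparison with $x^*$ gives $y\le y_*$. The linear equations for $m$ and $f+f_s$ give the other upper bounds. The bound on $\zeta$ follows from $\dot f\ge-\delta_Ff$. On $[0,t]$ we have $\dot y\ge a\big(\zeta(t)-(1+\zeta(t))y\big)$, and $y(0)=m(0)\ge\zeta(t)/(1+\zeta(t))$. This gives the lower bound for $y$, and then for $m$.

Under either additional hypothesis $\inf y=0$, so $\zeta\to0$. Let $S=\{t:f(t)=\zeta(t)\}$. The function $\zeta$ is locally Lipschitz, with $\dot\zeta=\dot f$ almost everywhere on $S$ and $\dot\zeta=0$ off $S$. Hence, for continuous $\varphi\ge0$,

$$
\int_0^{R-1}\varphi(z)\,dz=\int_S\varphi(f)\,(-\dot f)\,dt. \tag{2.6}
$$

On $S$ we have $y\ge f/(1+f)\ge f/R$, so $hy\ge pf$ and

$$
\frac{-\dot f}{1+f}\le\delta_F(1-p)\frac f{1+f}\le\delta_F(1-p)y.
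$$

Taking $\varphi(z)=1/(1+z)$ gives $\delta_F\int(1-p)y\ge\log R$. Now (2.5) follows from $\int f_s=R\int(1-p)y$, from $\int m=\int y+y_*/\delta_M$, and from the bound on $\zeta$. ∎

**Remark 2.1.** The females fertilised before the campaign keep the breeding sites at least half full until time $t_R$, whatever is released. This is the source of the factor $\log R$.

**Proposition 2.2.** *For every $c_0>0$ there is $Z\ge4$, independent of $R$, such that the following holds for large $R$. If $s\ge R^{-1/2}$ on $[1,t_R]$ and $s\ge c_0$ on $[t_R/2,t_R]$, then $f(t_R)\le Z$ and $Y(t_R)\le Z$.*

*Proof.* We have $hy\le1/s$. For $t\in[t_R-1,t_R]$, variation of constants gives

$$
f(t)\le(R-1)e^{-\delta_F(t-1)}+R^{1/2}e^{-\delta_F(t-t_R/2)}+\frac1{c_0}\le Z_0:=e^{2\delta_F}+2e^{\delta_F}+\frac1{c_0}.
$$

On this interval $\frac d{dt}(1-y)\ge a\big(1-(1+Z_0)(1-y)\big)$. Therefore $1-y(t_R)\ge(1-e^{-a})/(1+Z_0)$. ∎

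## 3 The cost of feedback stabilisation

### 3.1 Linear and convex feedback laws depending on all the state variables

The following bound is not asymptotic. It covers all stabilising linear laws and stabilising maxima of finitely many linear laws.

**Theorem 3.1.** *Let $u:[0,\infty)^5\to[0,\infty)$ be continuous, convex, and nondecreasing in $E,F,M,F_s$, with $u(0)=0$. If $u$ is stabilising, then*

$$
J\ge\Big(1-\frac1R\Big)\log R,\qquad\text{that is,}\qquad \int u\,dt\ge\frac{\delta_s(1-\nu)\nu_EK}{\gamma\,\delta_M\delta_F}\,(R-1)\log R. \tag{3.1}
$$

*Proof.* Regard $U$ as a function of $X=(y,f,m,f_s,s)$. For $0<y\le y_*$, the first four equations of (2.3) are at rest at

$$
X(y)=\big(y,\;Y,\;y,\;Ry-Y,\;y(y_*-y)\big). \tag{3.2}
$$

None of these points is a closed-loop equilibrium. So the continuous function $U(X(y))-\delta_sy(y_*-y)$ does not vanish on $(0,y_*]$. It is nonnegative at $y_*$, and hence positive throughout.

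By convexity and $U(0)=0$, the quotient $U(\lambda X)/\lambda$ is nondecreasing in $\lambda>0$. Let $U_0(X)\le U(X)$ be its limit as $\lambda\downarrow0$. Then $U_0$ is convex, positively homogeneous, and nondecreasing in the first four variables. For $0<y<\min(\lambda,y_*)$,

$$
\delta_s(y_*-y)<\frac{U(X(y))}y\le\frac{U(\lambda X(y)/y)}\lambda .
$$

As $y\to0$, $X(y)/y$ tends to $X_0=(1,1,1,R-1,y_*)$. Letting $y\to0$ and then $\lambda\to0$ gives $U_0(X_0)\ge\delta_sy_*$.

The point $X_0$ is interior to the orthant, so $U_0$ has a subgradient $\ell$ there. Homogeneity gives $\ell\cdot X_0=U_0(X_0)$ and $\ell\cdot X\le U_0(X)\le U(X)$. Monotonicity gives $\ell_1,\dots,\ell_4\ge0$.

Put $\eta=\delta_s-\ell_5$. On the invariant $s$-axis we have $\dot s\ge-\eta s$, so $\eta>0$ because the law is stabilising. The inequality $\ell\cdot X_0\ge\delta_sy_*$ reads

$$
\ell_1+\ell_2+\ell_3+(R-1)\ell_4\ge\eta y_*.
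$$

We may assume $J<\infty$. Integrate $U\ge\ell\cdot X$ along the solution, and use $\int U=\delta_s\int s$, (2.5) and $R-1\ge\log R$. This gives

$$
\eta J\ge\delta_F\int(\ell_1y+\ell_2f+\ell_3m+\ell_4f_s)\ge\eta y_*\log R. \qquad ∎
$$

**Remark 3.1.** The controls of [5, Theorem 3] satisfy $u\ge\omega\alpha M+(\delta_s-\omega)M_s$ with $\omega>0$ and $\alpha>(R-1)/\gamma$. If $J<\infty$, integration gives $\int M_s\ge\alpha\int M$. By (2.5), all these controls obey (3.1).

Linear filtering of the measurements does not remove the bound either. Let $n=(f+f_s)/R$ be the scaled total female density. Consider

$$
U=\mu_1*y+\mu_2*m+\mu_3*n+\mu_4*s,\qquad(\mu*w)(t)=\int_{[0,t]}w(t-r)\,d\mu(r), \tag{3.3}
$$

where the $\mu_i$ are finite signed measures on $[0,\infty)$. Put $k_i=\mu_i([0,\infty))$. This class allows delays, moving averages and stable linear filters of any order.

**Proposition 3.1.** *Assume that from every initial state, (3.3) yields a solution that is integrable on $[0,\infty)$ and has $U\ge0$. Assume also that the static law $U=k_1y+k_2m+k_3n+k_4s$ has no nonzero equilibrium in the orthant. Then (3.1) holds.*

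*Proof.* Put $\eta=\delta_s-k_4$ and $G=k_1+k_2+k_3$. Since $\dot n=\delta_F(y-n)$, Fubini's theorem gives, for every initial state,

$$
\eta\int s=s(0)+G\int y+\frac{k_2m(0)}{\delta_M}+\frac{k_3n(0)}{\delta_F}.
$$

Initial states on the $s$, $m$, $f_s$ and $y$ axes give in turn $\eta>0$, $k_2\ge0$, $k_3\ge0$ and $G\ge0$. If $G<\eta y_*$, then $X(y_*-G/\eta)$ is a nonzero equilibrium of the static law. So $G\ge\eta y_*$, and the identity at $x^*$ together with (2.5) gives (3.1). ∎

### 3.2 Linear feedback laws depending on wild and sterile male densities

For $g>0$ and $0<\eta\le\delta_s$, consider

$$
u=\eta g\frac R\gamma M+(\delta_s-\eta)M_s,\qquad\text{that is,}\qquad\dot s=\eta(gm-s). \tag{3.4}
$$

Its cost is $J=g\delta_F\int m$. Under this law the sterile males follow the wild males with mean lag $1/\eta$. We match this lag to the generation time $1/a+1/\delta_F$ by choosing

$$
\eta=\eta_*:=\frac{a\delta_F}{a+\delta_F}<\delta_F .
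$$

**Proposition 3.2.** *Let $k\ge0$ be measurable and locally bounded. Let $v,f\ge0$ satisfy $\dot v\le a(f-v)$ and $\dot f\le\delta_F(kv-f)$ on $[t_0,\infty)$. Then*

$$
v(t)\le3\max\{v(t_0),f(t_0)\}\exp\Big(\eta_*\int_{t_0}^t(k-1)\Big).
$$

*Proof.* By comparison, we may assume that both inequalities are equalities and that $v(t_0)=f(t_0)>0$. With $w=f/v$ we have $\dot v/v=a(w-1)$ and $\dot w=\delta_F(k-w)-aw(w-1)$. Hence

$$
\frac d{dt}\Big(\frac{\log v}{\eta_*}+\frac w{\delta_F}\Big)=k-1-\frac a{\delta_F}(w-1)^2\le k-1.
$$

Integrate, and use $w\ge0$, $w(t_0)=1$ and $e^{\eta_*/\delta_F}<3$. ∎

**Theorem 3.2.** *Let $\eta=\eta_*$ and $g>1$. Then $0$ is globally exponentially stable in $[0,\infty)^5$ under (3.4). If $g\le2$ and $R$ is large, then $J\le g\log R+C$. Consequently, the infimum of $J$ over stabilising linear laws is $\log R+O(1)$.*

*Proof.* **Stability.** In this step the initial state is arbitrary, and constants may depend on all parameters.

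First restrict the initial state to a bounded set, on which the constants may also depend. Let $n_0=\max(y,f,m,s)(0)$. The case $n_0=0$ is trivial. Otherwise these four variables are at most $Cn_0$ on $[0,1]$. There $\dot f\ge-\delta_Ff$ and $\dot y\ge af-Cy$, so the equations for $m$ and $s$ give $s(1)\ge cn_0$. For $t\ge1$,

$$
\eta_*h\le\eta_*\frac ms=\frac1g\Big(\eta_*+\frac{\dot s}s\Big). \tag{3.5}
$$

Proposition 3.2 with $v=y$, $k=h$ and $t_0=1$ yields

$$
y(t)\le Cn_0e^{-\eta_*(1-1/g)t}\big(s(t)/n_0\big)^{1/g}\le Ce^{-ct}\big(n_0+s(t)\big).
$$

The function $L=2gm/\delta_M+s/\eta_*$ therefore satisfies

$$
\dot L=2gy-gm-s\le-cL+Ce^{-ct}(n_0+L).
$$

By Gronwall's inequality, after decreasing $c$, both $L$ and $y$ are at most $Cn_0e^{-ct}$. Since $0\le h\le R$, the equations for $f$ and $f_s$ then give

$$\|x(t)\|\le C\|x(0)\|e^{-ct}.$$

For an arbitrary initial state, $y(t)\le\max\{1,y(0)e^{-at}\}$. The other equations give $\|x(t)\|\le C_1(1+\|x(0)\|e^{-c_1t})$, with constants independent of $x(0)$. If $\|x(0)\|\ge1$, this is an exponential bound up to time $c_1^{-1}\log\|x(0)\|$. At that time the state lies in the fixed ball of radius $2C_1$, where the previous estimate applies. Global exponential stability follows.

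**Cost.** We return to $x^*$, with constants independent of $R$ and of $g\in(1,2]$. We have $s\le2$, and $s\ge(1-e^{-\eta_*})/2$ on $[1,t_R]$. So Proposition 2.2 applies.

Set $v=-\log(1-y)$. Then $y/(1-y/2)\le v\le Y$ and $\dot v=a(f-Y)\le a(f-v)$. Also $hy\le kv$ with $k=(1-y/2)m/s$. By (3.5) and $g>1$,

$$\eta_*(k-1)\le\frac{\dot s}s-\frac{\eta_*}2\,\frac{ym}s.$$

Proposition 3.2 with $t_0=t_R$ gives

$$
\frac{y(t)}{s(t)}\le Ce^{-\eta_*Q(t)/2},\qquad Q(t):=\int_{t_R}^t\frac{ym}s .
$$

Choose a constant $Q_0>0$ such that this bound is at most $\frac14$ when $Q\ge Q_0$. Let $\tau\le\infty$ be the time at which $Q$ reaches $Q_0$.

Since $\dot s\ge-\eta_*s$ and $\eta_*\le\delta_M$,

$$
\frac d{dt}\frac{m^2}s\le\delta_M\Big(2\frac{ym}s-\frac{m^2}s\Big),\qquad\text{so}\qquad\int_{t_R}^\tau\frac{m^2}s\le2Q_0+C.
$$

On any bounded interval $I$, the equations for $s$ and $m$ give

$$\int_Is\le2\int_Im+C,\qquad\int_Im\le\int_Iy+C.$$

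For $I\subset[t_R,\tau)$, use the first of these with $m\le m^2/s+s/4$. For $I\subset[\tau,\infty)$, use both with $y\le s/4$. In each case $\int_Im\le\frac12\int_Im+C$. Hence $\int_{t_R}^\infty m\le C$, and

$$J\le g\delta_F(t_R+C)\le g\log R+C.$$

For the last assertion, take $g=1+1/\log R$ and apply Theorem 3.1. ∎

In biological terms, counts of wild and sterile males suffice to reach the least cost of linear stabilisation, up to a bounded term. Aquatic or female measurements can improve only that term.

### 3.3 Linear feedback laws depending on the aquatic phase and male densities

The two families of [1] are

$$
u=\psi(1-\nu)\nu_EE+\hat\delta(M+M_s),\qquad\psi>\frac{R-1}\gamma, \tag{3.6}
$$

$$
u=\sigma(1-\nu)\nu_EE+\alpha M,\qquad\sigma>\frac{R-1}\gamma,\quad\alpha>\sigma\hat\delta. \tag{3.7}
$$

The condition on $\alpha$ is that of [1, Proposition 3.2], on which the stability proof there rests. We compare these laws with the system in which $h$ is constant. Put $\chi=1+\delta_F/a$.

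**Proposition 3.3.** *Let $0<\varepsilon\le\frac12$. Let $(y,f)$ solve the first two equations of (2.3) with $h\equiv1-\varepsilon$, where $0<y(0)<1$ and $hy(0)\le f(0)\le Y(0)$. Then $y$ and $f$ decrease to $0$, and*

$$
W(0)-W(t)-\frac{\delta_F}a\le\delta_F\int_0^ty\le W(0)-W(t),\qquad W:=\log(\varepsilon+f)+\frac{\delta_F}{ah}\log(\varepsilon+hy).
$$

*Moreover, $W(t)=-\chi\log(1/\varepsilon)+O(1)$ whenever $y(t)\le\varepsilon$.*

*Proof.* Both initial derivatives are nonpositive and $0$ is the only equilibrium. So the solution decreases to $0$, and $hy\le f\le Y$ at all times. Using $\varepsilon+hy=(1-y)(\varepsilon+Y)$ and $Y-hy=y(\varepsilon+Y)$, we find

$$
-\frac{\dot W}{\delta_F}-y=\frac{f-hy}{\varepsilon+f}\cdot\frac{Y-f}{\varepsilon+Y}.
$$

The right side is nonnegative. Its first factor increases with $f$, so it is at most its value $y$ at $f=Y$. The right side is therefore at most $y(Y-f)/Y=-\dot y/a$, whose integral is at most $1/a$.

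If $y\le\varepsilon$, then $f\le Y\le2\varepsilon$. The last assertion follows because $(1/h-1)\log(1/\varepsilon)$ is bounded. ∎

**Theorem 3.3.** *For each of the families (3.6) and (3.7), the infimum of $J$ over the gains is*

$$
\log R+\chi\log\log R+O(1)\qquad(R\to\infty).
$$

*Proof.* For (3.6), set
$$g=\frac{\gamma\psi}R,\qquad b=\frac{\gamma\hat\delta}{R\delta_M},\qquad\lambda=\delta_M.$$
For (3.7), set
$$g=\frac{\gamma\sigma}R,\qquad g'=\frac{\gamma\alpha}{R\hat\delta}>g,\qquad b=\frac{(g'-g)\hat\delta}{\delta_s},\qquad\lambda=\delta_s.$$
In both cases $g>1-1/R$, $b>0$, and $d=s-gm$ satisfies

$$
\dot d=\lambda(bm-d),\qquad d(0)=-gy_*. \tag{3.8}
$$

With $G=g+b$, this gives $\int s=G\int m-gy_*/\lambda$. Since $\lambda\ge\delta_M$,

$$
G\,\delta_F\int y\le J\le G\Big(\delta_F\int y+1\Big). \tag{3.9}
$$

**Upper bound.** Let $\varepsilon=1/\log R$ and $g=1+2\varepsilon$. In (3.7) take $g'=g+\varepsilon$. Then $G\le1+3\varepsilon$ for large $R$. Since $\dot s\ge\delta_My-\delta_ss$, we have $s\ge c$ on $[1,t_R]$, and Proposition 2.2 applies.

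For $t\ge t_R$ we have $d\ge-ge^{-\delta_Mt}$ and $m\ge\frac12e^{-\delta_M(t-t_R)}$. Thus

$$\frac sm\ge g\Big(1-\frac2{R-1}\Big),$$

and $h\le1-\varepsilon$ for large $R$. Compare with the solution in Proposition 3.3 that starts from $Y=f=Z$. This gives $\delta_F\int_{t_R}^\infty y\le\chi\log\log R+C$. As $\delta_Ft_R\le\log R$, (3.9) proves the upper bound.

**Lower bound.** We may assume $J<\infty$, so that $y$ and $m$ are integrable. By (2.5) and (3.9), $J\ge G\log R$. This suffices if $G\ge1+(\log R)^{-1/2}$. Otherwise put

$$
\varepsilon_0=\max\{G-1,\,1/\log R\}\le(\log R)^{-1/2}.
$$

We claim that $s/m\le1+C\varepsilon_0$ whenever $m\ge\varepsilon_0$. For (3.6), equation (3.8) gives $s\le gm+b$ with $b=O(1/R)$, which proves the claim. For (3.7),

$$
\frac d{dt}(s-g'm)=-\delta_s(s-g'm)-(g'-g)\delta_My,
$$

so $s\le g'm$. Here $g'=g+b\delta_s/\hat\delta$ and $b=G-g\le\varepsilon_0+1/R$, which again proves the claim.

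Let $\tau$ be the first time at which $m=\varepsilon_0$. By the claim, $h\ge1-\varepsilon$ on $[0,\tau]$, where $\varepsilon=C_2\varepsilon_0$ for a constant $C_2\ge1$. For large $R$ we have $\varepsilon\le\frac12$.

Let $(\underline y,\underline f)$ be the solution in Proposition 3.3 that starts from $(y_*,R-1)$. Then $y\ge\underline y$ on $[0,\tau]$. The value $m(\tau)$ is a weighted average of $y_*$ and earlier values of $y$, and $\underline y$ is nonincreasing. So $\underline y(\tau)\le m(\tau)\le\varepsilon$, and Proposition 3.3 gives

$$
\delta_F\int y\ge A:=\log R+\chi\log(1/\varepsilon_0)-C.
$$

For large $R$ we have $\log R\le A\le2\log R$ and $G\ge1+\varepsilon_0-2/\log R$. With $r=\varepsilon_0\log R\ge1$, it follows that

$$
J\ge GA\ge A+r-4\ge\log R+\chi\log\log R+(r-\chi\log r)-C.
$$

The function $r-\chi\log r$ is bounded below, which completes the proof. ∎

The term $\log\log R$ comes from the end of the campaign. A small gain saves insects before time $t_R$, but it leaves the ratio $M_s/M$ nearly critical, so the final decline is slow. The lag in (3.4) avoids this slow phase.

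### 3.4 Linear feedback laws that eliminate without stabilising

A campaign might only be asked to succeed from $x^*$. This divides the leading cost by four, but does not remove the logarithm.

**Theorem 3.4.** *For large $R$, every linear law that eliminates satisfies*

$$
J\ge\Big(\frac14-\frac1{2R}\Big)\log R.
$$

*Conversely, fix $g\in(\frac14,1)$ and take $\eta=(\log R)^{-1/2}$ in (3.4). For $R$ large, depending on $g$, this linear law eliminates and $J\le g\log R+C(g)$.*

*Proof.* **Lower bound.** Let $\tau$ be the first time at which $f=1$. There $y,m\ge\frac12$ by (2.4), and $\dot f\le0$. Hence

$$1\ge hy\ge\frac{1/4}{s(\tau)+1/(2R)},\qquad\text{so}\qquad s(\tau)\ge\frac14-\frac1{2R}. \tag{3.10}$$

The coefficient of $M_s$ in the law is less than $\delta_s$, since otherwise $s$ would be nondecreasing and could not tend to $0$. We can therefore write

$$
\dot s=\eta\big(g_1y+g_2f/R+g_3m+g_4f_s/R-s\big),\qquad\eta>0,\quad g_i\ge0.
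$$

Put $G=g_1+g_3+g_4$ and $J_F=g_2\delta_F\int f/R$. By (2.5), $J\ge G\log R+J_F$ and $J_F\ge g_2/2$. Since $y,m,f_s/R\le1$,

$$
s(\tau)\le G+\frac{g_2}R\int_0^\tau\eta e^{-\eta r}f(\tau-r)\,dr.
$$

Let $r_0=(\log R)/(2\delta_F)$. For $r\le r_0$, the inequality $\dot f\ge-\delta_Ff$ gives $f(\tau-r)\le e^{\delta_Fr}\le\sqrt R$. For $r\ge r_0$, we have $\eta e^{-\eta r}\le1/(er_0)$ whatever $\eta$ is. Thus, for large $R$,

$$
s(\tau)\le G+\Big(\frac2{\sqrt R}+\frac2{e\log R}\Big)J_F\le G+\frac{J_F}{\log R}\le\frac J{\log R}.
$$

Together with (3.10), this proves the lower bound.

**Upper bound.** On $[0,t_R]$ we have $s\ge(1-e^{-\eta t})/8$. So Proposition 2.2 applies with $c_0=1/16$. By (2.4), $1-m\le e^{-\delta_F(t_R-t)}$ on the same interval. Hence

$$
s(t_R)\ge g\big(1-e^{-\eta t_R}-\eta/\delta_F\big)=g-o(1).
$$

Fix $g_0\in(\frac14,g)$. Consider the $(y,f,m)$ equations with $h$ replaced by $m/g_0$. This cooperative system does not depend on $R$. A nonzero equilibrium would satisfy $y(1-y)=g_0$, which is impossible. Since $Z\geq4$, its solution from $(1,Z,1)$ decreases to $0$. Let $T_1$ be a time at which all three components are at most $1/64$.

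We have $\dot s\ge-\eta s$ and $\eta\to0$. For large $R$, it follows that $s\ge g_0$ on $[t_R,t_R+T_1]$. By comparison, $y,f,m\le1/64$ at time $t_R+T_1$.

Put $r=t-t_R-T_1\geq 0$ and $\rho=\frac12\min(a,\delta_F)$. For large $R$ we have $\eta\le\rho$, so $s\ge e^{-\rho r}/4$. Then

$$
(\bar y,\bar f,\bar m)=\tfrac1{64}(2,1,4)\,e^{-\rho r}
$$

is a supersolution, because $\bar f=\bar y/2$, $\bar y\bar m/s\le\bar f/2$ and $\bar y=\bar m/2$. Hence the solution tends to $0$, and

$$J=g\delta_F\int m\le g\log R+C(g). \qquad ∎$$

**Remark 3.2.** For large $R$ this law is not stabilising, since $X(y_*-g)$ in (3.2) is a positive equilibrium. The solution from $x^*$ passes it because the sterile males stay almost constant while the wild population falls. The factor $\frac14$ is the one in the known threshold for constant releases; see [3] and [2, Proposition 2.1].

### 3.5 A nonlinear feedback law of optimal order

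Fix $0<\rho<\min(a,\delta_F)$ and set

$$
H=\Big(1-\frac\rho a\Big)\Big(1-\frac\rho{\delta_F}\Big),\qquad\psi=\frac{R/H-1}\gamma,\qquad\vartheta=\min\Big\{\psi,\frac{M_s}M\Big\},
$$

with $\vartheta=\psi$ when $M=0$. We consider

$$
u=\vartheta\big((1-\nu)\nu_EE+\hat\delta M\big)+\rho M\,\frac{(1+\gamma\vartheta)(\psi-\vartheta)}{1+\gamma\psi}. \tag{3.11}
$$

This law is nonnegative, homogeneous of degree one and independent of $K$. It is locally Lipschitz off $\{M=M_s=0\}$, and from that set there is a solution with $M_s=\psi M$.

The idea of prescribing a differential equation for $M_s/M$ is taken from [5, Section IV], where this ratio relaxes linearly to its target. In (3.11) it is the mating probability $p$ that relaxes linearly. The ratio then rises geometrically from a low value, so few males are released early.

**Theorem 3.5.** *Under (3.11), $0$ is globally exponentially stable in $[0,\infty)^5$, and for every $R>1$,*

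$$
J\le\kappa(\rho):=\frac{\delta_F\delta_M}{\rho^2H}\log\frac{\delta_M}{\delta_M-\rho}. \tag{3.12}
$$

*Every locally integrable control $u\geq0$ that eliminates satisfies*

$$
J\ge\int_1^R\Big(1+\sqrt{1-q/R}\Big)^2\frac{dq}{q^2}, \tag{3.13}
$$

*and this integral tends to $4$ as $R\to\infty$.*

*Proof.* **Stability.** Take any initial state; constants in this step may depend on all parameters. If $E\not\equiv0$, then $\theta=M_s/M$ is defined for $t>0$, and

$$
\dot\theta=\frac uM-\theta\Big(\frac{(1-\nu)\nu_EE}M+\hat\delta\Big).
$$

When $\theta\le\psi$, this equals $\rho(1+\gamma\theta)(\psi-\theta)/(1+\gamma\psi)$. As $h=R/(1+\gamma\theta)$, we get $\dot h=-\rho(h-H)$ whenever $h\ge H$. Therefore

$$h(t)\le H+(R-H)e^{-\rho t}.$$

Proposition 3.2 gives $y(t)\le C\|x(0)\|e^{-\eta_*(1-H)t}$, which also holds if $E\equiv0$. Since $0\le u\le C(E+M)$, the remaining equations give global exponential stability.

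**Upper bound.** From $x^*$ we have exactly $h=H(1+w)$, where $w=(R/H-1)e^{-\rho t}$. Put $\mu=1-\rho/\delta_M$ and

$$
\bar y=\frac w{1+w},\qquad\bar f=\Big(1-\frac\rho a\Big)w,\qquad\bar m=\frac w{\mu+w}.
$$

At $t=0$ we have $\bar m\ge\bar y\ge y_*$ and $\bar f=(R-H)/(1-\rho/\delta_F)\ge R-1$. Moreover,

$$
\dot{\bar y}\ge-\rho\bar y=a\big(\bar f(1-\bar y)-\bar y\big),\qquad\dot{\bar f}=-\rho\bar f=\delta_F(h\bar y-\bar f),
$$

$$
\dot{\bar m}=-\frac{\rho\mu w}{(\mu+w)^2}\ge-\frac{\rho w}{(1+w)(\mu+w)}=\delta_M(\bar y-\bar m).
$$

By comparison, $m\le\bar m$. Since $s\le m/h$,

$$
J\le\frac{\delta_F}{\rho H}\int_0^\infty\frac{dw}{(\mu+w)(1+w)}=\frac{\delta_F}{\rho H}\,\frac{\log(1/\mu)}{1-\mu}=\kappa(\rho).
$$

**Lower bound.** On the set $S$ of (2.6), put

$$q=1+f,\qquad z=\frac fq,\qquad\lambda=\frac q{1+\sqrt{1-q/R}}.$$

Then $q-2\lambda+\lambda^2/R=0$. By (2.4) and the arithmetic–geometric mean inequality,

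$$
hy\ge\frac{z^2}{s+z/R}\ge2\lambda z-\lambda^2\Big(s+\frac zR\Big)=f-\lambda^2s.
$$

So $-\dot f/\lambda^2\le\delta_Fs$ on $S$, and (2.6) gives (3.13). The limit follows by monotone convergence. ∎

**Remark 3.3.** We have $\kappa(\delta_F/2)\to4$ as $\delta_F/a\to0$ and $\delta_F/\delta_M\to0$. For a very fecund population in which the females are much the longest-lived stage, (3.11) is thus nearly optimal among all controls, including the constant.

For the biological size of these effects, take the values of [1, Table 1]:
$$\beta_E=8,\quad\nu=0.49,\quad\nu_E=0.05,\quad\delta_E=0.03,\quad\delta_F=0.04,\quad\delta_M=0.1,\quad\delta_s=0.12.$$
They give $R=61.25$. The two example laws of [1] have $\gamma=1$ and $\psi=2R$ or $\sigma=2R$. By (2.5) and (3.9), they cost at least $2\log R>8.2$, whereas $\kappa(0.016)<5.68$. The nonlinear law therefore saves more than 30% of their sterile males. The same holds for the value $R=76.56$ quoted in the figures of [1].

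At these values, (3.1) is too weak to separate (3.11) from every linear law. It does give a separation elsewhere in the ranges of that table. With $\beta_E=14$ and $\nu_E=0.25$, we have $R=153.125$. Every stabilising linear law then costs more than $4.99$, while $\kappa(0.018)<4.77$.

## 4 Conclusion

For system (2.1) under (2.2), started at its persistence equilibrium, the least total release of a stabilising linear law is $NR(\log R+O(1))$. The laws of [1] reach the leading term when their gains exceed the threshold by a relative amount of order $1/\log R$. They keep an excess of order $NR\log\log R$, which the lagged law (3.4) removes.

No choice of linear coefficients removes the factor $\log R$, even if global stability is given up. The nonlinear law (3.11) removes it using only $E$, $M$ and $M_s$. The least cost over all controls lies between (3.13) and (3.12); we have not determined its exact limit for general death rates.

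## References

[1] K. Agbo bidi. Some linear feedback laws for stabilisation of sterile insect technique control system. arXiv:2503.12986, 2025.

[2] K. Agbo bidi, L. Almeida and J.-M. Coron. Global stabilization of a sterile insect technique model by feedback laws. *J. Optim. Theory Appl.* 204(2):30, 2025.

[3] L. Almeida, M. Duprez, Y. Privat and N. Vauchelet. Optimal control strategies for the sterile mosquitoes technique. arXiv:2011.04449, 2020.

[4] M. S. Aronna and Y. Dumont. On nonlinear pest/vector control via the Sterile Insect Technique: impact of residual fertility. arXiv:2005.05595, 2020.

[5] P.-A. Bliman. Basic offspring number and robust feedback design for the biological control of vectors by sterile insect release technique. arXiv:2410.23729, 2024.

[6] P.-A. Bliman, D. Cardona-Salgado, Y. Dumont and O. Vasilieva. Optimal control approach for implementation of sterile insect techniques. arXiv:1911.00034, 2019.

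[7] A. Cristofaro and L. Rossi. Backstepping control for the sterile mosquitoes technique: stabilization of extinction equilibrium. arXiv:2406.16719, 2024.

[8] A. Gumel and C. A. Safsten. Tipping the balance: Allee thresholds, saddle-node bifurcations, and optimal sterile-male release strategies for *Anopheles* mosquitoes. arXiv:2606.17125, 2026.

[9] M. Strugarek, H. Bossin and Y. Dumont. On the use of the sterile insect release technique to reduce or eliminate mosquito populations. *Appl. Math. Model.* 68:443–470, 2019.

[10] H. L. Smith. *Monotone Dynamical Systems.* Mathematical Surveys and Monographs 41, American Mathematical Society, 1995.
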